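\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{A Sharp Factor-Three Limit on Event-Triggered Communication\\ in Decentralized ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many broadcasts event triggering can save in CC-DQM, the decentralized second-order ADMM of Zhang, Yang and Xu. The benchmark is the same method without triggering, optimally tuned for quadratic objectives. We prove that on bounded-degree vertex-transitive networks with vanishing spectral gap, no anonymous triggering rule reduces the worst-case number of broadcasts by more than a factor $3+o(1)$, at the tuned penalty or any larger one. The constant $3$ is sharp. For nonincreasing thresholds, we give an instance on which every agent keeps broadcasting in about one third of all iterations or more, so a slowly decaying threshold can increase communication without bound. For the censored method COCA, which differs in its proximal center, the constant $3$ becomes $1$. The proofs rest on an exact formula for the primal-dual area lost between two broadcasts.
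\end{abstract}

\section{Introduction}

Decentralized ADMM \cite{shi} and its quadratic approximation DQM \cite{dqm} require every agent to broadcast at every iteration. Event triggering, also called censoring, lets an agent stay silent until its iterate has moved by more than a threshold. It is used in COCA \cite{coca}, COLA \cite{cola} and CQ-GGADMM \cite{gg}, and in recent statistical applications \cite{chang}. Zhang, Yang and Xu \cite{ccdqm} combine it with compression and lazy Hessian updates in CC-DQM.

The theorems in these works show that convergence survives censoring. The evidence that censoring saves messages is experimental. In \cite{ccdqm}, the penalty is first tuned for DQM and the threshold is then tuned to minimize communication. This protocol suggests a question: \emph{how much can the second step gain, even with the best triggering rule?}

Existing lower bounds do not answer it. The bound of \cite{scaman} counts rounds up to constants, on specially chosen graphs and in unbounded dimension. The comparison of time and event triggering in \cite{meister} concerns noisy single integrators. Closest to our question are two observations of Li, Liu, Tian and Ling \cite[Sec.~II]{cola}, supported there by intuition and experiments. The first is that a large threshold can increase total communication. The second is that it is better to center the local step at the private iterate, as CC-DQM does, than at the last broadcast value, as COCA does. We know of no earlier bound on the saving of either method.

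Our contributions are the following.
\begin{itemize}
\item On sparse vertex-transitive graphs with small spectral gap, anonymous triggering in CC-DQM saves at most a factor $3+o(1)$ (Theorem~\ref{t1}). Explicit schedules approach $3$, and sparsity cannot be dropped (Theorem~\ref{t3}).
\item Nonincreasing thresholds cannot push the worst-case broadcast frequency below $1/3-o(1)$ (Theorem~\ref{t2}). This makes the first observation above quantitative.
\item In the worst case COCA saves nothing (Theorem~\ref{t4}). On good expanders this holds, up to a small error, even for rules with global knowledge. Together with Theorem~\ref{t3}, this quantifies the second observation.
\end{itemize}

\section{Problem Setup}

A network of $n$ agents minimizes $\sum_i f_i(x)$ over $x\in\RR^d$, and $x^*$ is the minimizer. The graph $\mathcal G$ is connected, $\Delta$-regular and not complete. Its neighbor sets are $\mathcal N_i$ and its Laplacian is $L$. The matrix $A=L/(2\Delta)$ has eigenvalues
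\[
0=a_1<a_2\le\dots\le a_n\le1,
\]
and $a_2\le1/2$ by interlacing. The graph is \emph{vertex-transitive} if automorphisms map any vertex to any other. Rings, tori and all Cayley graphs are examples.

Fix $0<v\le\ell$ and let $\kappa=\ell/v$. An \emph{instance} consists of a dimension $d$, quadratic functions with $vI\preceq\nabla^2f_i\preceq\ell I$, and starting points $x_{i,0}$. For a penalty $c>0$ we write
\[
h=\frac{v}{2c\Delta},\qquad \theta=\frac1{1+h}.
\]

\section{Algorithms and Triggering Rules}

We use the identity compressor. It is $\delta$-contractive for every $\delta$, so our lower bounds limit any guarantee stated for the compressor class of \cite{ccdqm}. If agent $i$ broadcasts at iteration $k$, then $y_{i,k}=x_{i,k}$. Otherwise $y_{i,k}=y_{i,k-1}$. On quadratics, both methods take the form
\begin{align*}
x_{i,k+1}&=\arg\min_x\ f_i(x)+\Big\langle \phi_{i,k}+c\sum_{j\in\mathcal N_i}(y_{i,k}-y_{j,k}),\,x\Big\rangle+c\Delta\|x-z_{i,k}\|^2,\\
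\phi_{i,k+1}&=\phi_{i,k}+c\sum_{j\in\mathcal N_i}(y_{i,k+1}-y_{j,k+1}),\qquad \phi_{i,0}=0 .
\end{align*}
CC-DQM has $z_{i,k}=x_{i,k}$ and $y_{i,0}=0$. COCA has $z_{i,k}=y_{i,k}$, and we start it from $y_{i,0}=x_{i,0}$. Setting $y_{i,k}=x_{i,k}$ for all $k$ gives DQM.

\textbf{Triggering rules.} The \emph{threshold rule} of \cite{ccdqm} broadcasts at iteration $k+1$ when $\|x_{i,k+1}-y_{i,k}\|\ge\mu_k$. We allow a larger class.

\begin{definition}
A rule is \emph{anonymous} if every agent decides by the same deterministic function of $k$, its own data and history, and the unordered collection of its neighbors' histories, and if this function is invariant under permutations of the coordinates of $\RR^d$. The function may depend on $\mathcal G,c,v,\ell$.
\end{definition}

This covers every threshold sequence in every $p$-norm, relative and adaptive thresholds, and every common time schedule.

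\textbf{Communication cost.} Let $k_\epsilon$ be the first iteration from which $\sum_i\|x_{i,k}-x^*\|^2$ stays at most $\epsilon^2$. Let $N(\epsilon)$ be the number of broadcasts up to $k_\epsilon$, divided by $n$. It is $\infty$ if $k_\epsilon$ does not exist.

\begin{definition}
The \emph{cost} of a method with a given penalty and rule is
\[
B=\sup_{\text{instances}}\ \limsup_{\epsilon\to0}\frac{N(\epsilon)}{\log(1/\epsilon)}.
\]
Let $c^*$ minimize the cost of DQM, and let $B^*$ be the minimum. The \emph{saving} is $S=B^*/B$.
\end{definition}

\section{Main Results}

In this section $\varepsilon_0>0$ is a small absolute constant, and the constants in $O(\cdot)$ are absolute. Each lower bound is proved on one explicit instance of dimension $2n$.

\begin{theorem}\label{t1}
Let $\mathcal G$ be vertex-transitive with $\Delta\sqrt{a_2}\le\varepsilon_0$, and let $\kappa a_2\le1/4$. For every $c\ge c^*$ and every anonymous rule, CC-DQM has
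\[
S\le 3+O(\sqrt{a_2}).
\]
\end{theorem}

The constant has a simple interpretation. A value held for $p$ iterations is on average $(p-1)/2$ iterations old. The penalty term of ADMM anticipates the dual update by one iteration. The two effects cancel at $p=3$, and longer silences feed the oscillating modes instead of damping them.

Next we consider the thresholds used in practice.

\begin{theorem}\label{t2}
Let $\mathcal G$ be vertex-transitive with $\Delta a_2\le\varepsilon_0$, and let $v/c\le\varepsilon_0$. There is an instance on which, for every nonincreasing threshold sequence $\mu_k\to0$, each agent of CC-DQM broadcasts at a set of iterations of lower density at least $\frac13-O(v/c)$. If $\mu_k=\alpha\rho^{k-1}$ with $\alpha>0$ and $0<\rho<1$, then
\[
\liminf_{\epsilon\to0}\frac{N(\epsilon)}{\log(1/\epsilon)}\ge\frac{1/3-O(v/c)}{\log(1/\rho)} .
\]
\end{theorem}

Hence $S\to0$ as $\rho\to1$. For $c\ge c^*$ the error term is small under the hypothesis of Theorem~\ref{t1}, because $v/c\le6\Delta\sqrt{a_2}$ by Lemma~\ref{l1}.

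We now show what triggering can achieve. Here $K_q$ is a complete graph, $C_r$ is a ring, and $\square$ is the Cartesian product.

\begin{theorem}\label{t3}
Let $\kappa=1$ and $c=c^*$. CC-DQM attains the following with common periodic schedules.
\begin{enumerate}
\item[(a)] On every $\mathcal G$, omitting every third broadcast gives $S\ge\frac32-O(a_2^{1/4})$.
\item[(b)] For every $\eta>0$ there is $q$ such that $S\ge3-\eta$ on $K_q\square C_r$ for all large $r$.
\item[(c)] On $K_q\square K_2$ with $q$ large, $S$ is at least a positive constant times $\sqrt q/\log q$.
\end{enumerate}
\end{theorem}

The graphs in (b) satisfy the hypotheses of Theorem~\ref{t1}, so the constant $3$ is sharp. The graphs in (c) are vertex-transitive with $a_2\to0$, so some restriction on the degree is necessary. Finally, we treat COCA.

\begin{theorem}\label{t4}
Run COCA with $c\ge c^*$.
\begin{enumerate}
\item[(a)] Let $\mathcal G$ be vertex-transitive and the rule anonymous. Then $S\le1$ if $\kappa=1$, and $S\le1+O(\sqrt{\kappa a_2})$ if $\kappa a_2\le1/4$.
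\item[(b)] Let $\kappa=1$, and suppose $|1-2a_j|\le\beta\le1/2$ for all $j\ge2$. Then every rule, anonymous or not, has $S\le1+O(\beta+1/n)$.
\end{enumerate}
\end{theorem}

\section{An Example and the Scope of the Results}

On a ring with $\kappa=1$ we have $a_2=\sin^2(\pi/n)$, and Lemma~\ref{l1} gives $B^*\sim n/\pi$. For $c\ge c^*$ and anonymous rules, the best cost of COCA is exactly $B^*$. The best cost of CC-DQM lies asymptotically between $n/(3\pi)$ and $2n/(3\pi)$. We do not determine the exact constant for the ring.

These are worst-case statements, and particular data may allow larger savings. The experiments of \cite{ccdqm} use a dense random graph, which Theorem~\ref{t1} does not cover. That theorem also leaves open penalties below $c^*$ and rules that break symmetry through identifiers or private randomness.

\appendix
\bigskip
\centerline{\bf\Large Supplementary Material}

\section{Preparation for the Proofs}

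Let $X_k$, $Y_k$, $\Phi_k$ be the matrices with rows $x_{i,k}-x^*$, $y_{i,k}-x^*$ and $(\phi_{i,k}+\nabla f_i(x^*))/(2c\Delta)$. Then $\one^\tr\Phi_k=0$.

\subsection{The benchmark}

For DQM, stack the rows into vectors $x_k,\varphi_k$, let $A$ act blockwise, and put $H=\operatorname{diag}(\nabla^2f_i)/(2c\Delta)$. Then $hI\preceq H\preceq\kappa hI$ and
\begin{equation}\label{dqm}
(I+H)x_{k+1}=(I-A)x_k-\varphi_k,\qquad \varphi_{k+1}=\varphi_k+Ax_{k+1},\qquad \varphi_k\in\operatorname{range}A .
\end{equation}
Let $\sigma(h)$ be the supremum of the spectral radius of this map over all instances. Every state occurs as an initial state, and $x_k,x_{k+1}$ determine $\varphi_k$. So the cost of DQM is $1/\log(1/\sigma(h))$. Stars denote values at $c^*$. The case $\kappa=1$ of the next lemma is a standard tuning computation, cf.\ \cite{teix,fb}.

\begin{lemma}\label{l1}
We have $\sigma(h)<1$ for all $h$, a minimizer $h^*$ exists, and
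\[
\sigma^*\le\sqrt{\theta^*},\qquad (1-a_2)\sqrt{2a_2/\kappa}-a_2\le h^*\le3\sqrt{a_2}.
\]
If $\kappa=1$, then $h^*=2\sqrt{a_2(1-a_2)}$ and $\sigma^*=\sqrt{\theta^*(1-a_2)}$.
\end{lemma}

\begin{proof}
An eigenvalue $z$ of \eqref{dqm} has primal part $x\ne0$ with
\[
Q(z)x=0,\qquad Q(z)=(z-1)^2I+z(z-1)H+(2z-1)A .
\]
We have $z\neq1$, since $z=1$ would give $Ax=0$ and $Hx=-\varphi\perp x$. Taking Rayleigh quotients,
\begin{equation}\label{char}
(1+\hat h)z^2-(2+\hat h-2a)z+1-a=0
\end{equation}
for some $\hat h\in[h,\kappa h]$ and $a\in[0,1]$. So real eigenvalues lie in $[0,1)$, and nonreal ones have $|z|^2\le\theta$. For $H=hI$, the eigenvalues are $\theta$ and the roots of \eqref{char} with $\hat h=h$ and $a=a_2,\dots,a_n$. Hence
\begin{equation}\label{siglow}
\sigma(h)\ge\max\{\theta,\sqrt{\theta(1-a_2)}\}.
\end{equation}

Let $g(u)=(1-a_2)u+a_2/u$. Let $u(h)$ be the least $u\in(0,1]$ with $g(u)\le\kappa h$, or $1$ if there is none. Put $\zeta(h)=1/(1+u(h))$. If $z=1/(1+u)<1$ exceeds both $\sqrt\theta$ and $\zeta$, then $u<h$ and $g(u)>\kappa h$. The symmetric matrix
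\[
\frac{Q(z)}{z(1-z)}=uI-H+(u^{-1}-u)A
\]
is then negative definite on $\ker A$ and positive definite on its orthogonal complement, so it is nonsingular. Thus $\sigma\le\max\{\sqrt\theta,\zeta\}<1$. If $\zeta>1/2$, the choice $H=\kappa hI$ shows that $\sigma\ge\zeta$. Therefore $\sigma\to1$ as $h\to0$ or $h\to\infty$. As a supremum of continuous functions, $\sigma$ is lower semicontinuous and attains its minimum.

Suppose $\zeta(h^*)>\sqrt{\theta^*}$. Then $\zeta(h^*)>1/2$, since otherwise $h^*>3>g(1)$, which forces $u(h^*)<1$. A slightly smaller $h$ now makes both $\zeta$ and $\sqrt\theta$ less than $\zeta(h^*)=\sigma^*$, a contradiction. Hence $\zeta(h^*)\le\sqrt{\theta^*}$ and $\sigma^*\le\sqrt{\theta^*}$. For $u=\sqrt{1+h^*}-1$ it follows that $g(u)\ge\kappa h^*\ge2u$. So $u\le\sqrt{a_2}$ and $h^*\le3\sqrt{a_2}$.

Let $h_0=\sqrt{2a_2/\kappa}$. For $u<h_0/2$ we have $g(u)>\kappa h_0$, so $\sigma(h_0)^2\le1/(1+h_0)$. By \eqref{siglow}, $1+h^*\ge(1-a_2)(1+h_0)$.

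Finally let $\kappa=1$. The function $g$ has its strict minimum $h_1=2\sqrt{a_2(1-a_2)}$ at $u_1=\sqrt{a_2/(1-a_2)}\le h_1\le1$. Put
\[
z_1=\frac1{1+u_1}=\sqrt{\frac{1-a_2}{1+h_1}}\ge\frac12 .
\]
For $h<h_1$, \eqref{siglow} gives $\sigma>z_1$. For $h>h_1$, we have $\sigma\ge\zeta>z_1$. At $h=h_1$, the eigenvalue $\theta$ and the nonreal eigenvalues have modulus at most $z_1$. Any other real eigenvalue $1/(1+u)>1/2$ has $g(u)\le h_1$, so it equals $z_1$. Thus $h^*=h_1$ and $\sigma^*=z_1$.
\end{proof}

\subsection{The area between broadcasts}

Suppose all Hessians equal $vI$, and put $\Psi_k=\Phi_k-AY_k$. Then CC-DQM reads
\begin{equation}\label{rec}
X_{k+1}=\theta(X_k-2AY_k-\Psi_k),\qquad \Psi_{k+1}=\Psi_k+AY_k .
\end{equation}
Let $\xi$ be a unit eigenvector of $A$ with eigenvalue $a>0$. We call the pair $(\xi^\tr X_k,\xi^\tr\Psi_k)$ a \emph{mode}, and write $\Omega_k(a)$ for the area of the parallelogram that it spans in $\RR^d$.

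\begin{lemma}\label{l2}
Suppose all agents broadcast at iteration $t$, and none does strictly between $t$ and $t+p$. From $t$ to $t+p$, the mode is multiplied by
\[
M_p=\begin{pmatrix}\theta^p-a\sum_{j=1}^p(p+2-j)\theta^j&-s_p\\ pa&1\end{pmatrix},\qquad s_p=\sum_{j=1}^p\theta^j .
\]
Hence $\Omega_{t+p}(a)=|D_p(a)|\,\Omega_t(a)$, where
\begin{equation}\label{det}
D_p(a)=\det M_p=\theta^p+a\sum_{j=1}^p(j-2)\theta^j=1-\sum_{j=1}^p\theta^j\big(h-(j-2)a\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $(x,\psi)$ be the mode at time $t$. At time $t+r$, for $r\le p$, its second component is $\psi+rax$. At time $t+p$ its first component is therefore $\theta^px-\sum_{r=0}^{p-1}\theta^{p-r}(\psi+(r+2)ax)$. The last equality in \eqref{det} uses $\theta^p=1-hs_p$.
\end{proof}

At $h=0$ this gives $D_p=1+ap(p-3)/2$, which is the source of the constant $3$.

Let $\Pi$ be the identity or the projector onto an eigenspace of $A$ with positive eigenvalue. The instance $\mathcal I(\Pi)$ has $d=2n$ and
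\[
x_{i,0}=(\Pi e_i,0),\qquad f_i(x)=\tfrac v2\|x-(0,\Pi e_i)\|^2 .
\]

\begin{lemma}\label{l3}
Let $\mathcal G$ be vertex-transitive and the rule anonymous. On $\mathcal I(\Pi)$, in either method, all agents broadcast at the same times $t_1<t_2<\cdots$, and their histories agree up to coordinate permutations.

For CC-DQM, suppose also that $\Pi\xi=\xi$, $h\le1$, and $D_p(a)>0$ for all $p$. Assume that the run converges, or that the rule is a threshold rule with $\mu_k\to0$. Then there are infinitely many broadcasts, $\Omega_{t_1}(a)>0$, and $\Omega_{t_m}(a)\le3\epsilon^2$ whenever $t_m\ge k_\epsilon$.
\end{lemma}

\begin{proof}
The permutation matrix $P$ of an automorphism $\pi$ commutes with $\Pi$. So $\operatorname{diag}(P,P)$ maps the data of agent $i$ to those of $\pi(i)$. By induction it does the same for their histories, and the two agents make the same decisions. Transitivity gives the first claim.

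The initial mode is $((\xi,0),-h(0,\xi))$. Before the first broadcast $AY_k=0$, so $\Omega_{t_1}=h\theta^{t_1}$. If there were no broadcast, then $\xi^\tr X_k\to(0,\xi)\ne0$ while $\xi^\tr Y_k=0$. After a last broadcast, $\xi^\tr Y_k$ would be constant, and nonzero because the area is positive. Then $\Psi_k$, and hence $X_k$, would be unbounded. Both cases contradict the assumption.

At a broadcast time $t\ge k_\epsilon$, the vector $\xi^\tr\Psi_t=(1-2a)\xi^\tr X_t-(1+h)\xi^\tr X_{t+1}$ has norm at most $3\epsilon$. This gives the last claim.
\end{proof}

\subsection{Eigenvalues at every scale}

The next lemma adapts the trial-function method of \cite{ppw}, in the form used for homogeneous manifolds in \cite{li}. See \cite{hy} for Dirichlet analogues on groups.

\begin{lemma}\label{l4}
If $\mathcal G$ is vertex-transitive and $a\in(0,1/(12\Delta)]$ is an eigenvalue of $A$, then $A$ has an eigenvalue in $(a,7a]$.
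\end{lemma}

\begin{proof}
By transitivity, the rows of a spectral projector have equal norms. Normalize the rows of the projectors for $a_2$ and $a$ to unit vectors $u_i$ and $w_i$. Write $\mathbb E_j$ for the average over $j\in\mathcal N_i$. Then
\[
\mathbb E_j\|u_i-u_j\|^2=4a_2,\qquad \mathbb E_j\|w_i-w_j\|^2=4a .
\]
For $F_i=u_i\otimes w_i$, expanding the product gives
\[
((A-aI)F)_i=a_2F_i-r_i,\qquad r_i=\tfrac12\mathbb E_j\,(u_i-u_j)\otimes(w_i-w_j).
\]
By Cauchy--Schwarz, $\|r_i\|^2\le4a_2a$. Since $\|w_i-w_j\|^2\le4\Delta a$,
\[
0\le\langle F_i,r_i\rangle=\tfrac18\mathbb E_j\|u_i-u_j\|^2\|w_i-w_j\|^2\le2\Delta a_2a\le a_2/6 .
\]
Thus $\langle F,(A-aI)F\rangle\ge\frac56na_2>0$ and $\|(A-aI)F\|^2\le5na_2a$. The first inequality shows that a next larger eigenvalue $a+\gamma$ exists. As no eigenvalue lies strictly between $a$ and $a+\gamma$, we have $(A-aI)^2\succeq\gamma(A-aI)$. Hence $\gamma\le6a$.
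\end{proof}

\section{Proof of Theorem 1 and Theorem 2}

\begin{proof}[Proof of Theorem~\ref{t1}]
We have $h\le h^*$. Put $\bar a=2h^*/3$. For small $\varepsilon_0$, Lemma~\ref{l1} gives
\[
h^*\ge\big(\sqrt8(1-a_2)-1\big)a_2\ge\tfrac32a_2,\qquad \bar a\le2\sqrt{a_2}\le\frac1{12\Delta}.
\]
By Lemma~\ref{l4}, there are eigenvalues $a',a''$ with $\bar a/7\le a'\le\bar a<a''\le7\bar a$. Choose $\omega\in[0,1]$ with $\omega a'+(1-\omega)a''=\bar a$. We claim that for every $p\ge1$ both determinants are positive and
\begin{equation}\label{key}
\omega\log D_p(a')+(1-\omega)\log D_p(a'')\ge-3h^*-O(h^{*2}).
\end{equation}

For $a\in\{a',a''\}$ we have $11a\ge h$. So \eqref{det} gives $D_p(a)\ge D_{12}(a)$ for $p\ge12$, and it suffices to treat $p\le12$. In that range $D_p(a)=1+O(h^*)$. Since $D_p$ is affine in $a$, the left side of \eqref{key} equals $D_p(\bar a)-1+O(h^{*2})$. The claim follows from
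\[
1-D_p(\bar a)\le\sum_{j\ge1}\max\{h^*-(j-2)\bar a,\,0\}=\Big(\frac53+1+\frac13\Big)h^*=3h^* .
\]

Run CC-DQM on $\mathcal I(I)$. We may assume that it converges, since otherwise $S=0$. Apply Lemmas~\ref{l2} and \ref{l3} at the broadcast with index $N(\epsilon)+1$:
\[
3\epsilon^2\ge\Omega_{t_1}(a')^{\omega}\,\Omega_{t_1}(a'')^{1-\omega}\exp\Big(-N(\epsilon)\big(3h^*+O(h^{*2})\big)\Big).
\]
Hence $B\ge2/(3h^*+O(h^{*2}))$. Lemma~\ref{l1} gives $B^*\le2/\log(1+h^*)$, so $S\le3+O(h^*)=3+O(\sqrt{a_2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $a$ be the largest eigenvalue not exceeding $1/(2500\Delta)$. For small $\varepsilon_0$ it is positive, and Lemma~\ref{l4} gives $a\ge1/(17500\Delta)\ge h$. In particular $h/a=O(v/c)$.

Use $\mathcal I(\Pi)$, where $\Pi$ is the projector for $a$. Then $x^*=0$, and $A$ acts as the scalar $a$ in \eqref{rec}. By symmetry, the trigger is $|X_{k+1}-Y_k|\ge\mu_k$, where $|\cdot|=\|\cdot\|_F/\sqrt n$.

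Since $j\ge s_j$, we have $\sum_{j\le p}j\theta^j\ge\sum_{j\le p}s_j\theta^j\ge s_p^2/2$. By \eqref{det},
\begin{equation}\label{dlow}
D_p\ge1-3as_p+\tfrac12as_p^2\ge\tfrac12+\tfrac14as_p^2,\qquad\text{so}\qquad s_p/D_p\le\sqrt{2/a}.
\end{equation}
In particular, Lemma~\ref{l3} applies.

\emph{Step 1: silences are bounded.} Let $(X,\Psi)$ be the state at $t=t_m$ with $m\ge2$. Put $p=t_m-t_{m-1}$ and $\mu=\mu_{t-1}$. Inverting $M_p$ shows that the previous broadcast value was $(X+s_p\Psi)/D_p$. The trigger fired at $t$, so \eqref{dlow} gives
\begin{equation}\label{fired}
\mu\le|X|+\sqrt{2/a}\,|\Psi| .
\end{equation}
Let $R=\lceil15/\sqrt a\rceil$, and suppose that the next $2R$ iterations are silent. Then $Z_j=X_{t+j}-X$ satisfies $|Z_j|<\mu$ for $1\le j\le2R$, and
\[
(1+h)Z_j-Z_{j-1}=-\Psi-(h+(j+1)a)X .
\]
Sum over $j\le r$, divide by $r$, and use $hR\le1$. This gives
\[
\big|\Psi+\big(h+\tfrac12a(r+3)\big)X\big|\le\mu(1/r+h)\le2\mu/R\qquad(r=R,\,2R).
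\]
Subtracting the two vectors yields $|X|\le8\mu/(aR^2)$. Then $|\Psi|\le2\mu/R+aR|X|\le10\mu/R$. Since $\mu>0$, \eqref{fired} implies $1\le8/225+10\sqrt2/15<1$, a contradiction. So every gap after $t_2$ is at most $2R\le32/\sqrt a$.

\emph{Step 2: the mean gap.} Let $p\le32/\sqrt a$ and $\tau=\frac32a(p-3)$. Then $-3a\le\tau\le1$ and $hp\le1$. Also
\[
e^\tau\le1+\tau+\tau^2\le1+\tfrac12ap(p-3).
\]
Using \eqref{det} and $(1+h)^{p-1}\le1+2hp$, we obtain
\[
\theta^{-p}D_p\ge1+\tfrac12ap(p-3)-2ahp\ge e^\tau(1-4ahp)\ge e^{\tau-hp}.
\]
Thus $\log D_p\ge\frac32a(p-3)-2hp$.

The recursion \eqref{rec} is the map $M_1$, which is stable by Lemma~\ref{l1}, driven by $Y_k-X_k$. This input has norm at most $\mu_0$ for $k\ge1$, so the area is bounded above. Summing over the gaps gives
\[
\tfrac32a(t_m-3m)-2ht_m\le C,
\]
with $C$ independent of $m$. Therefore $\liminf m/t_m\ge\frac13-\frac{4h}{9a}$, which is the density bound.

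\emph{Step 3: geometric thresholds.} By Step~1, two consecutive broadcasts occur within a bounded number of iterations after $k_\epsilon$. Their values differ by at most $2\epsilon$, so the threshold at the second is at most $2\epsilon$. Hence $k_\epsilon\ge\log(1/\epsilon)/\log(1/\rho)-C'$, with $C'$ independent of $\epsilon$. The density bound completes the proof.
\end{proof}

\section{Proof of Theorem 3}

Here every instance obeys \eqref{rec}. By Lemma~\ref{l1}, $h=2\sqrt{a_2(1-a_2)}$ and $B^*=(2/h)(1+O(h))$. For a schedule with period $T$, let $M(a,h)$ be the product of the matrices $M_p$ over one period. The consensus component $\one^\tr X_k$ contracts by $\theta^T$ per period. In the next lemma and in (a) and (b), constants may depend on the schedule.

\begin{lemma}\label{l5}
Fix a periodic schedule with all gaps in $\{1,2,3\}$. There is $a_0>0$ such that $M(a,h)$ has spectral radius at most $1-Th/2+O(h^{3/2})$ whenever $0<h^2/4\le a\le a_0$.
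\end{lemma}

\begin{proof}
For $p\le3$ and small $a_0$, \eqref{det} gives $0<D_p\le\theta^p$. So nonreal eigenvalues have modulus at most $\theta^{T/2}$. Expanding \eqref{rec} over one period gives
\[
I-M=\begin{pmatrix}Th+O(a+h^2)&T+O(a+h)\\-a\,(T+O(a+h))&O(a)\end{pmatrix}.
\]
As $h^2\le4a$, this matrix has trace $Th+O(a)$ and discriminant $T^2(h^2-4a)+O(a^{3/2})$. If the discriminant is nonnegative and $a_0$ is small, then $a\le h^2$ and the discriminant is $O(h^3)$. Both eigenvalues of $I-M$ are then $Th/2+O(h^{3/2})$.
\end{proof}

Suppose the same bound holds at the eigenvalues of $A$ above $a_0$, and the schedule has $m$ broadcasts per period. Then
\begin{equation}\label{save}
S\ge(T/m)\big(1-O(\sqrt h)\big).
\end{equation}

\begin{proof}[Proof of (a)]
We may assume that $a_2$ is small. Alternate the gaps $1$ and $2$. At $h=0$, the characteristic polynomial of $M_2M_1$ is
\[
\chi(z)=z^2-(2-11a+10a^2)z+(1-a)^2 .
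\]
We have $\chi(1)=9a(1-a)$ and $\chi(-1)=4-13a+11a^2>0$. So both roots lie inside the unit disk for $0<a<1$.

At $a=1$ and any $h$, the eigenvalues are $0$ and $1-3\theta+2\theta^2+\theta^3=1-4h+O(h^2)$. Near $(a,h)=(1,0)$ the larger eigenvalue is simple, hence analytic, and it equals
\[
1-9(1-a)-4h+O\big((1-a)^2+h^2\big)\le1-3h .
\]
On the rest of $[a_0,1]$, compactness keeps the spectral radius away from $1$ for small $h$. Now \eqref{save} applies with $T/m=3/2$.
\end{proof}

\begin{proof}[Proof of (b)]
Gaps of length $3$ alone are unstable at $a=1/2$. We repair this by turning the expanding direction into the contracting one, a familiar device for matrix products (see \cite{bm}). At $(a,h)=(1/2,0)$,
\[
M_1=\begin{pmatrix}0&-1\\ \frac12&1\end{pmatrix},\qquad M_3=\begin{pmatrix}-\frac72&-3\\ \frac32&1\end{pmatrix}.
\]
For $e_+=(2,-1)^\tr$ and $e_-=(1,-1)^\tr$,
\[
M_3e_+=-2e_+,\quad M_3e_-=-\tfrac12e_-,\quad M_1^3e_+=-\tfrac12e_-,\quad M_1^3e_-=\tfrac14e_+-\tfrac12e_- .
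\]
Use $b\ge1$ gaps of length $3$, followed by three gaps of length $1$. The product $M_1^3M_3^b$ has trace $(-1/2)^{b+1}$ and determinant $1/8$. Its spectral radius is thus $8^{-1/2}$ for every $b$.

Fix $b$ with $T/m=(3b+3)/(b+3)>3-\eta$. On $K_q\square C_r$, the spectrum of $A$ lies in
\[
\Big[0,\frac2{q+1}\Big]\cup\Big[\frac q{2q+2},\frac{q+4}{2q+2}\Big].
\]
Choose $q$ so large that the first interval lies in $[0,a_0]$ and, by continuity, the spectral radius is at most $1/2$ on the second for all small $h$. As $r\to\infty$ we have $h\to0$, and \eqref{save} applies.
\end{proof}

\begin{proof}[Proof of (c)]
The positive eigenvalues of $A$ are $1/q$, $1/2$ and $1/2+1/q$, and $h\sim2/\sqrt q$. Use one gap $p=\lfloor1/h\rfloor$, followed by $r=\lceil5\log q\rceil$ gaps of length $1$.

For the two large eigenvalues, $M_1$ tends to a matrix with spectral radius $2^{-1/2}$. So $\|M_1^rM_p\|=O(0.8^rq)\to0$. For $a=1/q$, use the coordinates $(x,\psi/h)$. In them $M_1=I+O(h)$, so $M_1^r\to I$, while
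\[
M_p\to\begin{pmatrix}\frac3{4e}&-(1-\frac1e)\\ \frac14&1\end{pmatrix}.
\]
The limit has nonreal eigenvalues of squared modulus $\frac14+\frac1{2e}<1$. Also $\theta^T\to1/e$. So the map over one period has spectral radius bounded away from $1$, and $B=O(\log q)$. Since $B^*\sim\sqrt q$, the claim follows.
\end{proof}

\section{Proof of Theorem 4}

Use the instance $\mathcal I(I)$. The primal step of COCA is
\begin{equation}\label{coca}
X_{k+1}=\theta\big((I-A)Y_k-\Phi_k\big)=\theta(Y_k-2AY_k-\Psi_k).
\end{equation}

\begin{proof}[Proof of (a)]
Broadcasts are simultaneous by Lemma~\ref{l3}. Over a gap of length $p$, a mode is multiplied by
\[
\begin{pmatrix}\theta(1-(p+1)a)&-\theta\\ pa&1\end{pmatrix},
\]
whose determinant is $\theta(1-a)$ \emph{for every $p$}. The initial area is $h$. As in Lemma~\ref{l3}, a convergent run has infinitely many broadcasts, and the area is at most $3\epsilon^2$ at those after $k_\epsilon$. Taking $a=a_2$ and using $\theta\ge\theta^*$, we get
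\[
B\ge\frac{2}{-\log\big(\theta^*(1-a_2)\big)} .
\]
For $\kappa=1$ the right side is $B^*$. If $\kappa a_2\le1/4$, Lemma~\ref{l1} gives $h^*\ge\frac12\sqrt{a_2/\kappa}$ and
\[
S\le1+\frac{-\log(1-a_2)}{\log(1+h^*)}=1+O(\sqrt{\kappa a_2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Let $E$ be the diagonal indicator matrix of the agents that broadcast at a given iteration. Each column $(y,\varphi)\in\RR^n\times\one^\perp$ of $(Y,\Phi)$ is updated by
\[
y'=\big(I-E+\theta E(I-A)\big)y-\theta E\varphi,\qquad \varphi'=\varphi+Ay' .
\]
The determinant of this map is the principal minor of $\theta(I-A)$ on the broadcasting set. By interlacing, it is at least $\gamma^{\operatorname{rank}E}$, where $\gamma=\theta^*(1-a_n)$. The initial matrices are
\[
Y_0=\big[I,\,-\tfrac1n\one\one^\tr\big],\qquad \Phi_0=\big[0,\,-h(I-\tfrac1n\one\one^\tr)\big].
\]
Their columns span the whole $(2n-1)$-dimensional space. Fix a basis among them. After $J$ broadcasts in total, its volume is at least $\gamma^J$ times its initial volume.

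We may assume that the run converges. In this paragraph constants may depend on the instance. Among the $n+1$ iterations following $k_\epsilon$, there is an iteration $k$ at which no agent makes its first broadcast after $k_\epsilon$. Then $Y_k-Y_{k-1}=O(\epsilon)$. By \eqref{coca},
\[
X_{k+1}-X_k=\theta\big((I-A)(Y_k-Y_{k-1})-AY_k\big),\qquad \one^\tr X_{k+1}=\theta\,\one^\tr Y_k .
\]
Hence $AY_k$ and $\one^\tr Y_k$ are $O(\epsilon)$, and so are $Y_k$ and $\Phi_k$. The volume at time $k$ is therefore $O(\epsilon^{2n-1})$, while $J\le nN(\epsilon)+n(n+1)$.

It follows that $B\ge(2n-1)/(n\log(1/\gamma))$. By Lemma~\ref{l1},
\[
S\le\frac{2n}{2n-1}\cdot\frac{\log\big(\theta^*(1-a_n)\big)}{\log\big(\theta^*(1-a_2)\big)}=1+O(\beta+1/n),
\]
because $1-a_2$ and $1-a_n$ both lie in $[\frac{1-\beta}2,\frac{1+\beta}2]$.
\end{proof}

\end{document}
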